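\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\FH}{f_{\mathcal{H}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Optimal Rates for Nystr\"om Stochastic Gradient Methods\\ with Expiring Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nystr\"om estimator keeps its landmarks, which are raw training inputs, for as long as it is in use. We ask what can be learned when landmarks expire: at most $m$ inputs are stored at a time, and none for more than $w$ steps. For least squares with a bounded kernel and source exponent $\zeta\in[0,1/2]$, we show that the minimax error after $n$ observations is
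\[
n^{-\frac{2\zeta+1}{2\zeta+2}}+m^{-(2\zeta+1)}+(mw)^{-\frac{4\zeta+2}{2\zeta+5}},
\]
up to powers of $\log m$. In particular, for $\zeta=0$, the rate $n^{-1/2}$ can be reached with $\sqrt n$ stored inputs exactly when they may be kept for about $n^{3/4}$ steps. The upper bound is attained by a stochastic gradient method that relearns, from fresh inputs, what each change of landmarks would lose. Simply projecting the iterate onto the new landmarks is polynomially worse. The lower bound allows adaptive landmarks and unlimited computation.
\end{abstract}

\section{Introduction}

Kernel methods estimate a function from $n$ input-output pairs by a combination of kernel functions centred at the inputs. They attain minimax rates \cite{CDV}, but in their basic form they store all the inputs and evaluate the kernel on all pairs. Nystr\"om subsampling \cite{WS} restricts the centres to $m$ inputs, called landmarks. Rudi, Camoriano and Rosasco \cite{RCR} showed that ridge regression remains optimal under this restriction with $m$ much smaller than $n$. Lin and Rosasco \cite{LR} proved the same for a projected stochastic gradient method, NySGM. If the target is only assumed to lie in the hypothesis space, both methods reach the rate $n^{-1/2}$ with about $\sqrt n$ landmarks.

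The landmarks of NySGM are the first $m$ inputs, and they are never replaced. Yet in the mini-batch regime of \cite[Theorem 3.1]{LR} the batch size is also about $\sqrt n$, so each iteration brings nearly a complete set of new landmarks. One may wonder whether the old ones could be deleted. This matters whenever raw data must be erased after a fixed period. It leads to the question of this paper: \emph{for how long must a landmark be kept?}

We answer it, up to logarithmic factors, in the capacity independent setting and for the whole range of regularity considered in \cite{LR}. Suppose that at most $m$ inputs are stored, each for at most $w$ steps. With no extra regularity, expiry adds a term $(mw)^{-2/5}$ to the minimax error, and this term remains even with unlimited data. Thus $\sqrt n$ landmarks can be completely renewed about $n^{1/4}$ times during training at no statistical cost, and no more often. The obvious way of renewing them, by orthogonal projection, tolerates only polylogarithmically many renewals.

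Section \ref{sec:learn} describes the model and the algorithm. Section \ref{sec:main} states the results, and Section \ref{sec:dis} relates them to earlier work. The proofs occupy Section \ref{sec:proofs} and the appendix.

\section{Learning with Expiring Landmarks}\label{sec:learn}

\subsection{Learning Problems}

Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$. Let $K$ be a reproducing kernel on $X$ with Hilbert space $(H_K,\|\cdot\|)$, and put $K_x=K(x,\cdot)$. We write $\FH$ for a minimizer over $H_K$ of $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. Then $\mathcal E(f)-\mathcal E(\FH)=\|f-\FH\|_\rho^2$ for $f\in H_K$.

Independent pairs $(x_i,y_i)\sim\rho$ arrive one at a time. The first $n$ are for training and $x_{n+1}$ is the test input. An \emph{$(m,w)$-learner} enters step $i$ with a set $S_i$ of stored indices such that
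\[
S_1=\emptyset,\qquad |S_i|\le m,\qquad S_i\subseteq\{i-w,\dots,i-1\}.
\]
It observes $K(x_i,x_j)$ for $j\in S_i\cup\{i\}$. If $i\le n$, it also observes $y_i$ and chooses $S_{i+1}\subseteq S_i\cup\{i\}$. If $i=n+1$, it outputs a prediction $\hat y$. All decisions are measurable functions of the observations so far and of an independent random seed. So the learner may remember every number it has seen, but it can evaluate the kernel only at inputs it still holds.

The \emph{error} of the learner is $\E(\hat y-\FH(x_{n+1}))^2$. For an estimator in $H_K$ this is the expected excess risk. NySGM and Nystr\"om ridge regression, with the first $m$ inputs as landmarks, are $(m,n)$-learners. The case $m=w$ is a sliding window.

\subsection{Nystr\"om Stochastic Gradient Methods with Renewal}

Let $\Pi$ be the orthogonal projection onto the span of the kernel functions at the landmarks. A step of NySGM on a mini-batch $\mathcal B$ is
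\begin{equation}\label{eq:nysgm}
f\leftarrow f-\frac{\eta}{|\mathcal B|}\sum_{i\in\mathcal B}(f(x_i)-y_i)\,\Pi K_{x_i}.
\end{equation}
The direct way to let landmarks expire is as follows; we call it \emph{plain renewal}. Start from $f=0$ and cut the stream into identically organized epochs. An epoch supplies at most $m$ new landmarks, followed by at most $w$ labelled points divided into mini-batches. Replace $f$ by its projection onto the new landmarks, and apply \eqref{eq:nysgm} once to each mini-batch, with a constant step-size $\eta\in(0,1]$.

Each of these projections shrinks $f$, and the losses add up. Our algorithm instead adds the lost part to the labels of later mini-batches. Its building block is a tail-averaged pass of the stochastic gradient method. For an even $b$ and pairs $(x_j,\tilde y_j)_{j\le b}$, a \emph{sweep} computes
\begin{equation}\label{eq:sweep}
\omega_0=0,\qquad \omega_j=\omega_{j-1}-\eta\,(\omega_{j-1}(x_j)-\tilde y_j)K_{x_j},\qquad \bar\omega=\frac2b\sum_{j=b/2+1}^b\omega_j .
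\end{equation}

\begin{alg}\label{alg}
Fix an even $b\ge2$, integers $J,R\ge1$, and $\eta,\mu>0$. Put $N=JR$ and $f_0=0$. In epoch $t=1,\dots,J$:
\begin{enumerate}
\item Read $b$ new inputs $\tilde x_1,\dots,\tilde x_b$ as landmarks. With $\T_t=\frac1b\sum_jK_{\tilde x_j}\otimes K_{\tilde x_j}$, put
\[
P_t=\T_t(\T_t+\mu I)^{-1},\qquad Q_t=I-P_t,\qquad q=Q_tf_{t-1},\qquad h_0=0 .
\]
\item For $r=1,\dots,R$, put $g_r=h_{r-1}+q/R$ and read $b$ new pairs. Let $\bar\omega_r$ be the output of a sweep over them with the labels $\tilde y=g_r(x)+y/N$. Put $h_r=Q_t\bar\omega_r$.
\item Set $f_t=P_t\big(f_{t-1}+\sum_{r=1}^R\bar\omega_r\big)+h_R$.
\end{enumerate}
The output is $f_J$.
\end{alg}

Here $P_t$ is a regularized Nystr\"om projection, and $q$ is the part of the old estimator that it misses. This part is relearned in $R$ instalments, which reduces the variance. The part $h_r$ of a sweep that $P_t$ misses is passed on to the next sweep.

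\subsection{Numerical Realization}

Every function above is stored as a kernel expansion. If $\mathbf K$ is the kernel matrix of the landmarks, the coefficient vector of $P_tg$ is $(\mathbf K+b\mu I)^{-1}(g(\tilde x_j))_{j\le b}$. The function $f_t$ involves only the landmarks and the last mini-batch of epoch $t$.

At most five blocks of $b$ inputs are therefore needed at once: the two that carry $f_{t-1}$, the new landmarks, and the previous and current mini-batches. No input is used after the epoch following its arrival. Run on the last $J(R+1)b$ training points, Algorithm \ref{alg} is thus an $(m,w)$-learner whenever
\begin{equation}\label{eq:feas}
5b\le m,\qquad 2(R+1)b\le w,\qquad J(R+1)b\le n .
\end{equation}
It uses $O(nb)$ kernel evaluations, like NySGM with $b$ landmarks, and $O(nb+Jb^3)$ arithmetic operations.

\section{Generalization Error Bounds}\label{sec:main}

We write $a\lesssim a'$ if $a\le Ca'$ for a universal constant $C$. The constants in the assumptions are normalized to one.

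\begin{as}\label{as:basic}
$H_K$ is separable, $K$ is measurable, $K(x,x)\le1$ for all $x$, and $|y|\le1$ almost surely. A minimizer $\FH$ exists and $\|\FH\|\le1$.
\end{as}

We begin with the result that needs nothing more.

\begin{thm}\label{thm:simple}
Let $2\le m\le w\le n$. Over all problems satisfying Assumption \ref{as:basic}, the minimax error of $(m,w)$-learners is
\[
n^{-1/2}+m^{-1}+(mw)^{-2/5},
\]
up to constants and powers of $\log m$.
\end{thm}

The first two terms are the familiar costs of a finite sample and of a finite number of landmarks. The third is the cost of expiry. It depends only on the product $mw$, so a shorter lifetime can be compensated by more storage.

For smoother targets we use the covariance operator $\T=\int K_x\otimes K_x\,d\rho_X(x)$ and the usual source condition.

\begin{as}\label{as:source}
$\FH=\T^\zeta g$ for some $g\in H_K$ with $\|g\|\le1$.
\end{as}

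Let $\mathcal R_\zeta(n,m,w)$ be the infimum, over $(m,w)$-learners, of the largest error over all pairs $(K,\rho)$ satisfying both assumptions. Theorem \ref{thm:simple} is the case $\zeta=0$ of our main result.

\begin{thm}\label{thm:main}
Let $\zeta\in[0,1/2]$, $2\le m\le w\le n$, and
\begin{equation}\label{eq:lambda}
\lambda=\max\Big\{n^{-\frac1{2\zeta+2}},\ m^{-1},\ (mw)^{-\frac2{2\zeta+5}}\Big\}.
\end{equation}
Then
\[
\frac{\lambda^{2\zeta+1}}{\log m}\ \lesssim\ \mathcal R_\zeta(n,m,w)\ \lesssim\ \lambda^{2\zeta+1}\log^{10}m .
\]
For $m\ge10$ the upper bound is attained by Algorithm \ref{alg}, with its prediction clipped to $[-1,1]$. The lower bound holds on a single problem, which depends only on $n,m,w,\zeta$.
\end{thm}

By the last statement, even knowing $\rho$ does not help. What the learner loses is the position of its current landmarks relative to the target. Each renewal determines the orientation of the new landmarks from the old ones only up to a small error. These errors accumulate, and only new labels can correct them.

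\begin{corollary}
Let $m=\lceil n^\alpha\rceil$ and $w=\lceil n^\beta\rceil$ with $0<\alpha\le\beta\le1$. The rate $n^{-\frac{2\zeta+1}{2\zeta+2}}$ is attainable up to logarithmic factors if and only if
\[
\alpha\ge\frac1{2\zeta+2}\qquad\text{and}\qquad\alpha+\beta\ge\frac{2\zeta+5}{4\zeta+4}.
\]
\end{corollary}

At the capacity independent subsampling level $m=n^{1/(2\zeta+2)}$ of \cite{LR}, the critical lifetime is thus $w=\sqrt{mn}$, for every $\zeta\in[0,1/2]$. At the same level, plain renewal needs $w$ of order $n$, by the next result.

\begin{pro}\label{pro:plain}
Let $\zeta\in[0,1/2]$ and $2\le m\le w$. There is a problem satisfying both assumptions on which plain renewal has error $\gtrsim(mw)^{-\frac{2\zeta+1}{2\zeta+3}}$, for every constant step-size in $(0,1]$, every mini-batch size and every number of epochs.
\end{pro}

\section{Discussions}\label{sec:dis}

The optimal rates of \cite{RCR,LR} have been extended to spectral algorithms, other norms and wider ranges of regularity \cite{LC,WW}. In these analyses the projection is fixed during training. Under a limit on the lifetime, such an estimator can be trained on the last $w$ observations, which gives $w^{-1/2}+m^{-1}$ for $\zeta=0$. We know of no better earlier guarantee in this model, and of no earlier lower bound in it that depends on $w$. Table \ref{tab} summarizes the comparison.

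\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Cost of expiry & $w$ needed if $m=\sqrt n$ & $w$ needed if $m=w$\\
\hline
Last $w$ observations only & $w^{-1/2}$ & $n$ & $n$\\
Plain renewal & $\ge(mw)^{-1/3}$ & $n$ & $\ge n^{3/4}$\\
Algorithm \ref{alg} & $\le(mw)^{-2/5}$ & $n^{3/4}$ & $n^{5/8}$\\
Any learner & $\ge(mw)^{-2/5}$ & $\ge n^{3/4}$ & $\ge n^{5/8}$\\
\hline
\end{tabular}
\caption{The case $\zeta=0$, without logarithms. The last two columns refer to the rate $n^{-1/2}$.}\label{tab}
\end{table}

Many online kernel methods discard centres, by truncating old terms \cite{KSW,DSS} or by projecting them onto the remaining ones \cite{WCV}. Nystr\"om landmarks that change over time are studied in \cite{SKL}. The guarantees in these works are regret or mistake bounds, and do not identify the best error for a given lifetime. Cesa-Bianchi, Mansour and Shamir \cite{CMS} prove lower bounds in terms of the number of kernel entries observed. Our learners may see as many entries as NySGM does, but the entries must lie near the diagonal.

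A limit on the lifetime of data was formalized by Immorlica, Lucier, Mobius and Siderius \cite{ILMS}, for finite-dimensional mean estimation and linear regression. Their learner sees the coordinates of the data and keeps nothing but a subsample. Ours may keep arbitrary numbers and sees the inputs only through the kernel. Neither model contains the other.

Several ingredients have known origins. Training on an old model's predictions at new inputs is pseudorehearsal \cite{Rob}, and shrinkage under repeated refitting in a Hilbert space is analysed in \cite{MFB}. Carrying $h_r$ forward is error feedback \cite{SCJ}. Temporary centres followed by a projection appear in \cite{AMPB}, and averages of tail-averaged runs in \cite{JKKNS}. The slowly turning rotation in our lower bound is the idea of Mermin and Wagner \cite{MW}, used for group synchronization in \cite{AMMSS}. Here the noise that hides the rotation must itself come from a bounded positive semidefinite kernel, and the observed entries are chosen adaptively.

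We close with the limits of these results. The logarithms have not been optimized, and we have not determined the rates for $\zeta>1/2$ or under a capacity condition. The lower bound concerns learners that access the data through kernel values; it does not cover random features or synthetic landmarks. Finally, deleting inputs is not a privacy guarantee, since the coefficients still depend on them.

\section{Proofs}\label{sec:proofs}

\subsection{Notation}

For the analysis of Algorithm \ref{alg}, put
\[
\nu=\frac1{\eta b},\qquad\tau=\frac\mu\nu,\qquad\ell=1+\log J,\qquad\tau'=\tau+\frac{\ell^2}J,\qquad B=\nu^\zeta+\frac1{\nu\sqrt{Nb}} .
\]
Through Theorem \ref{thm:total} we fix $\delta\in(0,1)$ and assume, for a sufficiently large universal $C_0$, that
\begin{equation}\label{eq:cond}
b\mu\ge C_0\ell^2\log(bJ/\delta),\qquad C_0\ell\tau\le1,\qquad C_0\tau^3J\le R .
\end{equation}
In particular $b\mu\ge1$ and $\eta\le\tau\le1/(32\ell)$. The spectrum of $\T$ lies in $[0,1]$. On this interval the function $\psi(\sigma)=\frac2b\sum_{j=b/2+1}^b(1-\eta\sigma)^j$ satisfies
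\begin{equation}\label{eq:psi}
0\le\psi(\sigma)\le e^{-\sigma/(2\nu)},\qquad 0\le1-\psi(\sigma)\le\min\{1,\sigma/\nu\}.
\end{equation}
We use the commuting positive contractions
\[
\Psi=\psi(\T),\qquad\Phi=I-\Psi,\qquad\Lambda=\mu(\T+\mu I)^{-1},\qquad\Gamma=I-\Psi\Lambda .
\]
Recall that $\|g\|_\rho=\|\T^{1/2}g\|$ and $\E[yK_x]=\T\FH$. From \eqref{eq:psi} and $\zeta\le1/2$ we get, by spectral calculus,
\begin{equation}\label{eq:basic}
\|\Lambda\Phi\|\le\tau,\qquad\|g\|_\rho\le\sqrt\mu\,\|\Lambda^{-1/2}g\|,\qquad\|\Lambda^{1/2}\Phi\FH\|\le\sqrt\tau\,\nu^\zeta\le\sqrt\tau B .
\end{equation}

\subsection{Preliminary Inequalities}\label{sec:pre}

The four lemmas of this subsection are proved in the appendix.

\begin{lemma}\label{lem:land}
With probability at least $1-\delta$, for all $t\le J$,
\begin{equation}\label{eq:good}
\|\Lambda^{-1/2}Q_t\Lambda^{-1/2}-I\|\le\frac1{4\ell}.
\end{equation}
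\end{lemma}

\begin{lemma}\label{lem:sweep}
Suppose that the pairs in \eqref{eq:sweep} are i.i.d., with $x\sim\rho_X$, $\E\tilde y^2<\infty$ and $\E[\tilde yK_x]=\T g$. Then $\bar\omega=\Phi g+\xi$, where
\[
\E\xi=0,\qquad\E\|(I+\T/\nu)\xi\|^2\le\frac{18}{b\nu^2}\,\E\tilde y^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:sums}
With all sums over $0\le k<J$,
\begin{align*}
&\text{(a)}\ \ \sum_k\|\Psi\Lambda\Gamma^k\|\le\ell, &&\text{(b)}\ \ \sum_k\|\Lambda^{1/2}\Gamma^k\|^2\le J\tau',\\
&\text{(c)}\ \ \sum_k\|\T^{1/2}\Psi\Lambda^{1/2}\Gamma^k\|\le5\ell^2\sqrt{\nu/\tau'}, &&\text{(d)}\ \ \Big\|\frac1J\sum_k\Gamma^k\Phi\FH-\FH\Big\|_\rho\le(2\nu\ell)^{\zeta+1/2}.
\end{align*}
\end{lemma}

The last lemma serves the lower bound. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\TV\le\mathsf h$. Let $z$ consist of the first $k$ coordinates of a uniform point of the sphere $\mathbb S^{D-1}$. For $a\in\mathbb R^k$ and $W\succeq0$, let $\mathsf L(a,W)$ be the law of $a+W^{1/2}z$.

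\begin{lemma}\label{lem:sphere}
Let $k\ge1$ and $D\ge100k$.
\begin{enumerate}
\item[(a)] If $W,W'\succeq I/4$, then $\mathsf h^2(\mathsf L(a,W),\mathsf L(a',W'))\lesssim D|a-a'|^2+\|W-W'\|_F^2$.
\item[(b)] The Gram matrix of $k$ independent uniform points of $\mathbb S^{D-1}$ is $\succeq I/2$ with probability at least $1-(k+1)e^{-D/200}$.
\end{enumerate}
\end{lemma}

\subsection{Error Decomposition}

Condition on the landmarks of all epochs, and suppose that \eqref{eq:good} holds. The mini-batches remain i.i.d. For a random $Z\in H_K$ write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$. All the iterates are bounded, so the norms below are finite.

Fix an epoch $t$. Lemma \ref{lem:sweep}, applied conditionally on the past, gives
\begin{equation}\label{eq:round}
\bar\omega_r=\Phi g_r+\Phi\FH/N+\xi_r .
\end{equation}
The $\xi_r$, taken in order through all epochs, are martingale differences. Define
\[
\Sigma_k=\sum_{r=1}^kh_r,\qquad\Xi_t=\sum_{r=1}^R\xi_r,\qquad e_t=\Lambda^{-1/2}\big((Q_t-\Lambda)f_{t-1}+\Sigma_{R-1}\big).
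\]

\begin{pro}
For $1\le t\le J$,
\begin{equation}\label{eq:dec}
f_t=\frac1J\sum_{k<t}\Gamma^k\Phi\FH+\sum_{k<t}\Gamma^k\Xi_{t-k}-\sum_{k<t}\Gamma^k\Psi\Lambda^{1/2}e_{t-k}.
\end{equation}
\end{pro}

\begin{proof}
We have $P_tf_{t-1}=f_{t-1}-q$, $P_t\bar\omega_r=\bar\omega_r-h_r$, and
\[
\sum_rg_r=q+\Sigma_{R-1}=\Lambda f_{t-1}+\Lambda^{1/2}e_t .
\]
Hence $f_t=f_{t-1}+\sum_r(\bar\omega_r-g_r)$. By \eqref{eq:round}, this equals $\Gamma f_{t-1}+\Phi\FH/J+\Xi_t-\Psi\Lambda^{1/2}e_t$. Iterate from $f_0=0$.
\end{proof}

The three sums are the signal, the sampling noise and the renewal error. The purpose of the feedback is to produce the factor $\Psi$ in the last one. This factor is exponentially small on eigenvalues well above $\nu$, which are the ones to be learned.

\subsection{Sampling Noise and Renewal Error}

Let
\begin{equation}\label{eq:FV}
F=\max_{t\le J}\|\Lambda^{1/2}f_t\|_2,\qquad V=20\tau F\sqrt{J/R}+10B .
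\end{equation}

\begin{pro}\label{pro:epoch}
For every epoch $t$,
\[
\|(I+\T/\nu)\Xi_t\|_2\le\frac V{\sqrt J},\qquad\|e_t\|_2\le\frac F{2\ell}+\frac{5V}{\sqrt J}.
\]
\end{pro}

\begin{proof}
By \eqref{eq:good}, $\|\Lambda^{-1/2}Q_tg\|\le2\|\Lambda^{1/2}g\|$ for all $g$. In particular $\|\Lambda^{-1/2}q\|_2\le2F$. Put
\[
a=\max_{r\le R}\|\Lambda^{-1/2}g_r\|_2,\qquad s=\max_{r\le R}\|(I+\T/\nu)\xi_r\|_2 .
\]
Lemma \ref{lem:sweep}, together with \eqref{eq:basic} and $b\mu\ge1$, gives
\[
s\le\frac5{\nu\sqrt b}\Big(\sqrt\mu\,a+\frac1N\Big)\le5\tau a+\frac{5B}{\sqrt N}.
\]
Since $g_1=q/R$ and $g_{r+1}=q/R+Q_t\bar\omega_r$, \eqref{eq:round} and \eqref{eq:basic} give
\[
a\le\frac{2F}R+2\Big(\tau a+\frac BN+s\Big)\le\frac{2F}R+12\tau a+\frac{12B}{\sqrt N}.
\]
As $12\tau\le1/2$, we obtain $a\le4F/R+24B/\sqrt N$, and then $s\le V/\sqrt N$. The first claim follows from the orthogonality of the $\xi_r$.

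Summing the identities $h_r=Q_t\bar\omega_r$ yields
\[
\Sigma_k=Q_t\Big(\Phi\Sigma_{k-1}+\frac kR\Phi q+\frac kN\Phi\FH+\sum_{r\le k}\xi_r\Big).
\]
So $a'=\max_{k\le R}\|\Lambda^{-1/2}\Sigma_k\|_2$ satisfies $a'\le2(\tau a'+2\tau F+B/J+V/\sqrt J)$. Using $B\le V/10$, we get $a'\le8\tau F+5V/\sqrt J$. Finally $\|e_t\|_2\le F/(4\ell)+a'$ by \eqref{eq:good}, and $8\tau\le1/(4\ell)$.
\end{proof}

\subsection{Deriving Total Error Bounds}

\begin{thm}\label{thm:total}
Let Assumptions \ref{as:basic} and \ref{as:source} hold with $\zeta\in[0,1/2]$, and assume \eqref{eq:cond}. With probability at least $1-\delta$ over the landmarks,
\[
\E\big[\mathcal E(f_J)\mid\text{landmarks}\big]-\mathcal E(\FH)\lesssim\ell^2\Big(\nu^{2\zeta+1}+\frac1{Nb\nu}\Big).
\]
\end{thm}

\begin{proof}
Apply $\Lambda^{1/2}$ to \eqref{eq:dec}. Bound the first sum by \eqref{eq:basic}, the second by orthogonality and Lemma \ref{lem:sums}(b), and the third by Lemma \ref{lem:sums}(a). With Proposition \ref{pro:epoch} and $\ell/\sqrt J\le\sqrt{\tau'}$, this gives
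\[
F\le\sqrt\tau B+\sqrt{\tau'}V+\ell\Big(\frac F{2\ell}+\frac{5V}{\sqrt J}\Big)\le\frac F2+7\sqrt{\tau'}V .
\]
Thus $F\le14\sqrt{\tau'}V$. Substituting in \eqref{eq:FV},
\[
V\le280\Big(\frac{\tau^3J+\tau^2\ell^2}R\Big)^{1/2}V+10B .
\]
By \eqref{eq:cond} the coefficient of $V$ on the right is at most $1/2$. Hence $V\le20B$ and $\|e_t\|_2\le12\sqrt{\tau'}V/\ell$.

Now subtract $\FH$ from \eqref{eq:dec} at $t=J$ and apply $\T^{1/2}$. Use Lemma \ref{lem:sums}(d) for the signal and Lemma \ref{lem:sums}(c) for the renewal error. For the noise use orthogonality and $\|\T^{1/2}(I+\T/\nu)^{-1}\|\le\sqrt\nu$. We get
\[
\|\T^{1/2}(f_J-\FH)\|_2\le(2\nu\ell)^{\zeta+1/2}+\sqrt\nu\,V+60\ell\sqrt\nu\,V\lesssim\ell\sqrt\nu\,B .
\]
Squaring and recalling Lemma \ref{lem:land} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
For $m<10$ take $\hat y=0$. Otherwise choose
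\[
b=2\lfloor m/10\rfloor,\qquad R=\Big\lfloor\frac w{4b}\Big\rfloor,\qquad J=\Big\lceil\frac{\lambda^{-(2\zeta+2)}}{4Rb}\Big\rceil .
\]
Then $m/10\le b\le m/5$, $R\ge1$ and $2(R+1)b\le4Rb\le w$. Also
\[
J(R+1)b\le2JRb\le\tfrac12\lambda^{-(2\zeta+2)}+\tfrac12w\le n .
\]
So \eqref{eq:feas} holds. Moreover $J\le m^3$, so $\ell\lesssim\log m$. Take
\[
\delta=m^{-2},\qquad\mu=C_1\frac{\log^3m}m,\qquad\nu=C_2\lambda\log^4m,\qquad\eta=\frac1{b\nu}.
\]
The first condition in \eqref{eq:cond} holds for large $C_1$. We have $\tau=C_1/(C_2m\lambda\log m)$ and $m\lambda\ge1$, so the second holds for large $C_2$. So does the third, since $R\gtrsim w/m$ and, by \eqref{eq:lambda},
\[
\frac1{(m\lambda)^3}\cdot\frac JR\lesssim1+\frac{\lambda^{-(2\zeta+5)}}{m^2w^2}\le2 .
\]
As $Nb\ge\lambda^{-(2\zeta+2)}/4$, Theorem \ref{thm:total} bounds the error on the event \eqref{eq:good} by a constant times $\lambda^{2\zeta+1}\log^{10}m$. Clipping cannot increase the error, because $|\FH|\le1$. After clipping, the complementary event contributes at most $4m^{-2}\le4\lambda^{2\zeta+1}$.
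\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Let $x=(u,v)$ be uniform on $\mathbb S^{d-1}\times\mathbb S^{D-1}$, and fix a unit vector $e\in\mathbb R^d$. Consider the problem
\begin{equation}\label{eq:hard}
K(x,x')=\tfrac12(u\cdot u'+v\cdot v'),\qquad y\in\{-1,1\},\qquad\E[y\mid x]=\theta\,e\cdot u,\qquad\theta=\tfrac12d^{-\zeta}.
\end{equation}
The function $\FH=\theta\,e\cdot u$ has squared norm $2\theta^2$ and is an eigenfunction of $\T$ with eigenvalue $1/(2d)$. Since $2\theta^2(2d)^{2\zeta}\le1$, both assumptions hold. The component $v$ does not affect the labels. Its role is to blur the inner products of the $u$'s.

By conditioning on its seed, we may take the learner to be deterministic. For a fixed sequence $U=(u_1,\dots,u_{n+1})$, let $\PP_U$ be the conditional law of its observations.

\begin{lemma}\label{lem:compare}
Let $L\ge1$ be an integer and $D=\lceil Cm\log(L+w)\rceil$, with $C$ a large universal constant. Let $U,U'$ agree at all indices $i\le n+1-L$. Suppose that, whenever $|i-j|\le w$,
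\[
|u_i\cdot u_j-u_i'\cdot u_j'|\le\begin{cases}\epsilon,&i,j\le n,\\ \sqrt L\,\epsilon,&\text{otherwise.}\end{cases}
\]
Then, for a universal $C'$,
\[
\TV(\PP_U,\PP_{U'})\le\frac14+C'\Big(LDm\epsilon^2+\theta^2\sum_{i\le n}|u_i-u_i'|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $m\epsilon\le1/4$, as otherwise the bound is trivial. If $j<l$ both belong to $S_i$, then $j\in S_l$, so $K(x_j,x_l)$ was observed. Hence
\[
W_i=\big(2K(x_j,x_l)-u_j\cdot u_l\big)_{j,l\in S_i}
\]
is a function of the observed history. Under $\PP_U$ it is the Gram matrix of $(v_j)_{j\in S_i}$.

The vector $v_i$ is uniform and independent of the past. Given the history, the new row $(2K(x_i,x_j))_{j\in S_i}$ therefore has law $\mathsf L((u_i\cdot u_j)_{j\in S_i},W_i)$. The label is independent of this row and has mean $\theta\,e\cdot u_i$. The diagonal entry is constant. This describes the transitions of $\PP_U$ for any adaptive choice of the $S_i$. Define $W_i'$ and the transitions of $\PP_{U'}$ in the same way. To define them at all histories, replace a matrix that is not positive semidefinite by its positive part. The two transitions coincide for $i\le n+1-L$.

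Call a step $i>n+1-L$ \emph{bad} if $W_i\not\succeq I/2$. These steps involve at most $L+w$ stored inputs in total. By Lemma \ref{lem:sphere}(b) and a union bound over subsets,
\[
\PP_U(\text{some step is bad})\le(L+w+1)^m(m+1)e^{-D/200}\le\tfrac14 .
\]
At a step $i>n+1-L$ that is not bad, $\|W_i-W_i'\|_F\le m\epsilon$, so $W_i'\succeq I/4$. Two laws on $\{-1,1\}$ with means $s,s'\in[-1/2,1/2]$ satisfy $\mathsf h^2\le(s-s')^2$. By Lemma \ref{lem:sphere}(a), the squared Hellinger distance between the two transitions is therefore at most a deterministic number $\gamma_i$, with
\[
\gamma_i\lesssim Dm\epsilon^2+\theta^2|u_i-u_i'|^2\quad(i\le n),\qquad\gamma_{n+1}\lesssim LDm\epsilon^2 .
\]

Let $\mathbb Q$ use the transitions of $\PP_{U'}$ before the first bad step, and those of $\PP_U$ from that step on. Integrating out the steps from last to first shows that the Hellinger affinity of $\PP_U$ and $\mathbb Q$ is at least $1-\frac12\sum\gamma_i$, the sum being over $i>n+1-L$. Thus $\TV(\PP_U,\mathbb Q)^2\le\sum\gamma_i$. Since $\mathbb Q$ and $\PP_{U'}$ agree until the first bad step,
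\[
\TV(\mathbb Q,\PP_{U'})\le\mathbb Q(\text{some step is bad})\le\tfrac14+\TV(\PP_U,\mathbb Q).
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We treat the three terms of \eqref{eq:lambda} separately.

\emph{The term $m^{-1}$.} Let $x$ be uniform on $4m$ points and $K(x,x')=\mathbf 1_{x=x'}$. Let the labels be $\pm1$, with conditional mean $(4m)^{-\zeta-1/2}$ on half of the points and the opposite on the other half. Both assumptions hold. At test time at least $m$ points of each half are not stored, and the prediction is the same at all of them. The error is therefore at least $\frac12(4m)^{-(2\zeta+1)}$.

\emph{The term $(mw)^{-2/(2\zeta+5)}$.} If $w>m^2$, this term is at most $m^{-1}$. So let $w\le m^2$. Consider \eqref{eq:hard} with integers $L\ge d\ge4$ to be chosen, and $D$ as in Lemma \ref{lem:compare}. Draw independently:
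\begin{itemize}
\item uniform points $u_1^0,\dots,u_n^0$ of $\mathbb S^{d-1}$;
\item a uniform unit vector $u_{n+1}^0$ orthogonal to $e$;
\item an angle $\alpha\in[0,\pi/2]$ such that $\sin\alpha$ has the law of $|e\cdot u|$.
\end{itemize}
Let $O(s)$ be the rotation by the angle $s$ that turns $u_{n+1}^0$ towards $e$ and fixes the orthogonal complement of their plane. Define $U^+$ and $U^-$ by
\[
u_i^\pm=O(\pm\alpha\phi_i)\,u_i^0,\qquad\phi_i=\Big(1-\frac{n+1-i}L\Big)_+ .
\]
Choose the sign with an independent fair coin. The last vector is then uniform on the sphere. The first $n$ are i.i.d.\ uniform conditionally on $\alpha$, $u_{n+1}^0$ and the sign. So the resulting sequence is i.i.d.\ uniform, and $\FH(x_{n+1})=\pm\theta\sin\alpha$. Since $(\hat y-s)^2+(\hat y+s)^2\ge2s^2$, the error is at least
\begin{equation}\label{eq:lecam}
\theta^2\,\E\big[\sin^2\alpha\,\big(1-\TV(\PP_{U^+},\PP_{U^-})\big)\big].
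\end{equation}

Let $\pi_i$ be the length of the projection of $u_i^0$ onto the plane of rotation. Then
\begin{equation}\label{eq:twist}
|u_i^+-u_i^-|\le2\alpha\phi_i\pi_i,\qquad|u_i^+\cdot u_j^+-u_i^-\cdot u_j^-|\le2\alpha|\phi_i-\phi_j|\,\pi_i\pi_j .
\end{equation}
For $i\le n$ we have $\E\pi_i^2=2/d$ and $\PP(\pi_i^2>s)=(1-s)_+^{(d-2)/2}\le\exp(-ds/4)$. Put $\ell_0=\log(L+w)$. With probability at least $1/2$,
\[
\sum_{n+1-L<i\le n}\pi_i^2\le\frac{8L}d,\qquad\max_{n+1-L-w<i\le n}\pi_i^2\lesssim\frac{\ell_0}d ,
\]
where only positive indices are counted. Next, $\E\sin^2\alpha=1/d$ and $\E\sin^4\alpha\le3/d^2$. By the Paley--Zygmund and Markov inequalities, $1/(2d)\le\sin^2\alpha\le24/d$ with probability at least $1/24$, independently of the $\pi_i$.

On the intersection of these events, \eqref{eq:twist} shows that Lemma \ref{lem:compare} applies with $\epsilon$ a constant multiple of $w\ell_0/(Ld^{3/2})$. For the entries involving the test point we use $\pi_{n+1}=1$ and $L\ge d$. We obtain
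\begin{equation}\label{eq:tv}
\TV(\PP_{U^+},\PP_{U^-})\le\frac14+C''\Big(\frac{m^2w^2\ell_0^3}{Ld^3}+\frac L{d^{2\zeta+2}}\Big)^{1/2}.
\end{equation}
A fast rotation is thus detected by the kernel values, and a slow one by the labels. Choose
\[
L=\lceil c_1d^{2\zeta+2}\rceil,\qquad d=\big\lceil C_3(m^2w^2\log^3m)^{1/(2\zeta+5)}\big\rceil,
\]
first with $c_1$ small and then with $C_3$ large. Then $L\ge d\ge4$, and $\ell_0\lesssim\log(C_3m)$ because $w\le m^2$. The right side of \eqref{eq:tv} is at most $1/2$. By \eqref{eq:lecam} the error is at least a constant times
\[
\frac{\theta^2}d\gtrsim d^{-(2\zeta+1)}\gtrsim\frac{(mw)^{-\frac{4\zeta+2}{2\zeta+5}}}{\log m},
\]
where we used $3(2\zeta+1)\le2\zeta+5$. This problem does not depend on $n$.

\emph{The term $n^{-1/(2\zeta+2)}$.} Repeat the argument with $\phi_i=1$ for all $i$. All inner products are now preserved, so Lemma \ref{lem:compare} applies with $L=n+1$ and $\epsilon=0$. Only the second term in the bracket of \eqref{eq:tv} remains. Taking $d=\lceil C_4n^{1/(2\zeta+2)}\rceil$ with $C_4$ large gives an error $\gtrsim n^{-\frac{2\zeta+1}{2\zeta+2}}$.
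\end{proof}

\subsection{Plain Renewal}

\begin{proof}[Proof of Proposition \ref{pro:plain}]
If $w>m^{2\zeta+2}$, the example on $4m$ points in Subsection \ref{sec:lower} suffices. Otherwise use \eqref{eq:hard} with $D=2m$ and $d=\lceil(mw)^{1/(2\zeta+3)}\rceil$, so that $2\le d\le m$. Identify $H_K$ with $\mathbb R^{d+D}$ through the feature map $x/\sqrt2$, and write $e$ also for $(e,0)$.

Let the rows of $\mathbf U$ and $\mathbf V$ be the two components of $m$ landmarks. The vector $(e,-\mathbf V^\top(\mathbf V\mathbf V^\top)^{-1}\mathbf Ue)$ is orthogonal to all the landmarks, and hence
\[
\|(I-\Pi)e\|^2\ge\big(1+e^\top\mathbf U^\top(\mathbf V\mathbf V^\top)^{-1}\mathbf Ue\big)^{-1}.
\]
A diagonal entry of $(\mathbf V\mathbf V^\top)^{-1}$ is the reciprocal of a $\mathrm{Beta}(\frac{D-m+1}2,\frac{m-1}2)$ variable, and has mean $(D-2)/(D-m-1)=2$. Jensen's inequality gives $\E\|(I-\Pi)e\|^2\ge d/(d+2m)\ge d/(3m)$. The bound persists with fewer landmarks.

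An epoch is an affine map of $f$, whose linear part $M=\Pi M\Pi$ is a contraction depending only on the inputs of that epoch. By invariance under orthogonal maps of $u$ and of $v$, the matrix $\E M$ is block diagonal with $u$-block $aI$, where
\[
|a|\le\E\|\Pi e\|^2\le1-\frac d{3m}.
\]
After $J$ epochs the output is $f(u,v)=\sum_iy_i(A_i\cdot u+A_i'\cdot v)$, with $A_i,A_i'$ depending only on the inputs. By the same invariance, $\E[A_i\mid x_i]=c_iu_i$ for constants $c_i$. The epochs are i.i.d., so $c_i=a^{J-t}\beta_j$ when $i$ is the $j$-th labelled point of epoch $t$, with $\beta_j$ independent of $t$. Summing the geometric series and using Cauchy--Schwarz in $j$,
\[
\Big(\sum_ic_i\Big)^2\le\frac{2w}{1-|a|}\sum_ic_i^2\le\frac{6mw}d\sum_ic_i^2 .
\]

The mean of the $u$-coefficient of $f$ is $\theta e\sum_ic_i/d$. If $\sum_ic_i\le d/2$, the squared bias is therefore at least $\theta^2/(4d)$. Otherwise, note that given the inputs the labels are independent with variance at least $3/4$. The error is then at least
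\[
\frac3{4d}\sum_i\E|A_i|^2\ge\frac3{4d}\sum_ic_i^2\ge\frac{d^2}{32mw}.
\]
Both bounds are $\gtrsim(mw)^{-\frac{2\zeta+1}{2\zeta+3}}$.
\end{proof}

\appendix
\section{Proofs for Subsection \ref{sec:pre}}

\begin{proof}[Proof of Lemma \ref{lem:land}]
The argument is standard \cite{RCR}. We use the operator Bernstein inequality (\cite{Min}; see \cite[Lemma A.2]{LR}). Let $\mathcal X_1,\dots,\mathcal X_b$ be i.i.d.\ centred self-adjoint Hilbert--Schmidt operators, with $\|\mathcal X_j\|\le M$ and $\E\mathcal X_j^2\preceq\mathcal V$ for a trace class $\mathcal V$. Then, with probability at least $1-\delta'$,
\[
\Big\|\frac1b\sum_j\mathcal X_j\Big\|\lesssim\frac{M\beta}b+\sqrt{\frac{\|\mathcal V\|\beta}b},\qquad\beta=\log\frac{8\tr\mathcal V}{\|\mathcal V\|\delta'} .
\]
Take $\mathcal X_j=\mu^{-1}\Lambda^{1/2}(\T-K_{\tilde x_j}\otimes K_{\tilde x_j})\Lambda^{1/2}$, $M=1/\mu$ and $\delta'=\delta/J$. For any unit vector $g$ we may use $\mathcal V=\mu^{-1}(I-\Lambda+g\otimes g)$. It satisfies $\|\mathcal V\|\le2/\mu$ and $\tr\mathcal V/\|\mathcal V\|\le1+1/\mu\le2b$. By \eqref{eq:cond} and a union bound, with probability at least $1-\delta$ the average $\bar{\mathcal X}$ has norm at most $1/(8\ell)$ in every epoch. The claim follows from $\Lambda^{-1/2}Q_t\Lambda^{-1/2}=(I-\bar{\mathcal X})^{-1}$.
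\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
Let $r_j=\omega_{j-1}(x_j)-\tilde y_j$. Since $2r_j\omega_{j-1}(x_j)\ge r_j^2-\tilde y_j^2$,
\[
\|\omega_j\|^2\le\|\omega_{j-1}\|^2-\eta(1-\eta)r_j^2+\eta\tilde y_j^2 .
\]
Summing gives $\sum_jr_j^2\le2\sum_j\tilde y_j^2$. Next, $\omega_j-g=(I-\eta\T)(\omega_{j-1}-g)+\eta M_j$, where $M_j=\T(\omega_{j-1}-g)-r_jK_{x_j}$ are martingale differences with $\E\|M_j\|^2\le\E r_j^2$. Unrolling and averaging gives $\bar\omega=\Phi g+\xi$ with $\xi=\eta\sum_jc_j(\T)M_j$, where
\[
c_j(\sigma)=\frac2b\sum_{k=\max\{j,\,b/2+1\}}^b(1-\eta\sigma)^{k-j}\le\min\{1,2\nu/\sigma\}.
\]
Thus $(1+\sigma/\nu)c_j(\sigma)\le3$, and $\E\|(I+\T/\nu)\xi\|^2\le18\eta^2b\,\E\tilde y^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
For $s\in[0,1]$ we have $s(1-s)^k\le1/(k+1)$, which gives (a). Since $\Lambda=\Psi\Lambda+\Phi\Lambda$, also $\|\Lambda\Gamma^{2k}\|\le1/(k+1)+\tau$, which gives (b).

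Put $\chi(\sigma)=\min\{1,Je^{-\sigma/(2\nu)}\}$. Writing $\sigma=2\nu(\log J+s)$ shows that $\sigma\chi(\sigma)\le2\nu\ell$.

We bound the sum in (c) in two ways. First, its $k$-th term is at most
\[
\|\T\Psi\|^{1/2}\|\Psi\Lambda\Gamma^{2k}\|^{1/2}\le\sqrt{\nu/(k+1)},
\]
so the sum is at most $2\sqrt{\nu J}$. Second, $\T^{1/2}\Lambda^{-1/2}\preceq(\T+\mu I)/\sqrt\mu$, and $\Psi\Lambda\Gamma^k\preceq\chi(\T)/(k+1)$ for $k<J$. As $\mu\le\nu$, the sum is at most $3\ell^2\nu/\sqrt\mu=3\ell^2\sqrt{\nu/\tau}$. The smaller of the two bounds is at most $3\ell^2\sqrt{\nu/\max\{\tau,\ell^2/J\}}$, which gives (c).

For (d), note that $0\preceq I-\Gamma^k\Phi\preceq(k+1)\Psi$ and $I-\Gamma^k\Phi\preceq I$. These are functions of $\T$, so $I-\Gamma^k\Phi\preceq\chi(\T)$. Since $\zeta+1/2\le1$, we have $\sigma^{\zeta+1/2}\chi(\sigma)\le(\sigma\chi(\sigma))^{\zeta+1/2}$. Assumption \ref{as:source} now gives (d).
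\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
(a) Put $D'=D-k$. The density of $z$ is proportional to $(1-|z|^2)_+^{(D'-2)/2}$. Join $(a,W)$ to $(a',W')$ by a segment $(a_s,W_s)$, $0\le s\le1$, and let $p_s$ be the density of $\mathsf L(a_s,W_s)$. Since $D'>6$, $\sqrt{p_s}$ is continuously differentiable in $s$. By Cauchy--Schwarz, $\mathsf h^2\le\frac14\int_0^1\E(\partial_s\log p_s)^2\,ds$.

Let $c=W_s^{-1/2}(a'-a)$ and $A=W_s^{-1/2}(W'-W)W_s^{-1/2}$. Write $z=G/\sqrt{|G|^2+Y}$, with $G$ standard Gaussian in $\mathbb R^k$ and $Y$ an independent chi-square variable with $D'$ degrees of freedom. At the point $a_s+W_s^{1/2}z$,
\begin{align*}
\partial_s\log p_s&=-\frac{\tr A}2+\frac{D'-2}2\cdot\frac{z^\top Az+2c\cdot z}{1-|z|^2}\\
&=\frac12\Big(\frac{(D'-2)\,G^\top AG}Y-\tr A\Big)+(D'-2)\,\frac{(c\cdot G)\sqrt{|G|^2+Y}}Y .
\end{align*}
The two terms are orthogonal, being even and odd in $G$. Using $\E Y^{-1}=1/(D'-2)$ and $\E Y^{-2}=1/((D'-2)(D'-4))$, we find
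\[
\E(\partial_s\log p_s)^2=\frac{(D'-2)\|A\|_F^2+(\tr A)^2}{2(D'-4)}+\frac{(D'-2)(D-2)}{D'-4}\,|c|^2 .
\]
Now $(\tr A)^2\le k\|A\|_F^2$, $\|A\|_F\le4\|W-W'\|_F$ and $|c|\le2|a-a'|$, which proves (a).

(b) Obtain the points by normalizing the rows of a $k\times D$ standard Gaussian matrix. Its least singular value is below $\sqrt D-\sqrt k-s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}. By Gaussian concentration, each row has norm above $\sqrt D+s$ with at most the same probability. Take $s=\sqrt D/10$. Outside these events the least eigenvalue of the Gram matrix is at least $(0.8/1.1)^2>1/2$.
\end{proof}

\end{document}
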